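# GREEDY MMD WITHOUT REPLACEMENT: MIXTURE SEPARATION BEYOND ORTHOGONALITY AND PAIRING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when greedy energy-distance selection without replacement separates a sample from $\theta P+(1-\theta)Q$, given a reference sample from $P$. The existing guarantee needs either orthogonality of the components in feature space, with a logarithmic loss, or a pairing condition on a finitely supported target. For the same algorithm, we remove both conditions and the logarithm. The parametric rate holds whenever the supports are compact and disjoint. It also holds for every $Q$ when $P$ has finite support or is compactly supported on the line. For Gaussian mixtures and other regular targets, we prove a polynomial rate in every dimension under arbitrary overlap. In the plane, finite first moments suffice for consistency. Finally, in dimension six and above, a single common point of the two supports can destroy the parametric rate.

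## 1 INTRODUCTION

Unlabelled data often combine a known population with an unknown one. In the standard model, one observes $N_1$ reference points from $P$ and $N_2$ candidates from $\mathsf M:=\theta P+(1-\theta)Q$. Mixture proportion estimation seeks $\theta$ (Blanchard et al., 2010; Ramaswamy et al., 2016). Mixture separation seeks a partition of the candidates into two groups whose empirical distributions are close to $P$ and $Q$.

Anonymous (2026) builds this partition by greedily minimizing the maximum mean discrepancy (MMD) to the reference sample, using each candidate at most once. Write $\gamma:=N_1^{-1/2}+N_2^{-1/2}$. For compact supports and accurate stopping, Theorem 4 of that paper proves consistency in two settings. If the features of $Q$, centered at the mean of $P$, are orthogonal to those of $P$, the rate is $\gamma\log(1/\gamma)$. If $P$ has finite support and $Q$ satisfies a pairing inequality, the rate is $\gamma$. Neither setting allows overlapping continuous components, including the Gaussians in that paper's simulations.

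In this paper, we keep the algorithm and change the analysis. A region cannot be emptied of candidates early unless the selected set already has a large error there. Depletion is thus controlled by the current error, which leads to a closed recursion.

We make three contributions.

- **Parametric rates under weaker conditions.** We obtain the rate $\gamma$ for all compact disjoint supports, all finitely supported targets, and all compactly supported targets on the line. The first two classes contain every pair for which the earlier theorem gives consistency.
- **Separation of overlapping components.** For regular targets in any dimension, we prove a polynomial rate against every $Q$ with a finite first moment. For $d\le2$, consistency holds whenever both first moments are finite.
- **A limit of the greedy rule.** For $d\ge6$, we construct compact supports that meet at one point and on which the error is polynomially larger than $\gamma$.

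## 2 Problem Setup

### 2.1 Mixture Model and Energy Kernel

Throughout, $P$ and $Q$ are fixed distributions on $\mathbb R^d$ with finite first moments, and $\theta\in(0,1)$ is fixed. Put $n:=N_2$. We observe independent samples $y_1,\dots,y_{N_1}\sim P$ and $z_1,\dots,z_n\sim\mathsf M$. Let $\widehat P$ be the empirical distribution of the $y_i$, and write $\nu g:=\int g\,d\nu$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the energy kernel $\frac12(|x|+|x'|-|x-x'|)$, with feature map $\Phi$ and embeddings $\mu_\nu:=\int\Phi\,d\nu$ (Sejdinovic et al., 2013). Its elements vanish at the origin. We extend its inner product to $\mathcal H^+:=\mathcal H+\mathbb R$ by ignoring constants. For $g\in\mathcal H^+$ and signed measures $\nu$ with total mass zero and finite first moment,
$$|g(x)-g(x')|\le\|g\|\,|x-x'|^{1/2},\qquad \nu g=\langle\mu_\nu,g\rangle.\tag{1}$$
Constants $c,C>0$ may change between lines and never depend on the sample sizes.

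### 2.2 Greedy Selection and Stopping

Set $u:=\mu_{\widehat P}$, $\widehat\mu(S):=|S|^{-1}\sum_{i\in S}\Phi(z_i)$ and $\mathrm{err}(S):=\|\widehat\mu(S)-u\|$. Starting from $S_0=\varnothing$, with $R_j:=[n]\setminus S_j$, the greedy rule is
$$i_{j+1}\in\operatorname*{arg\,min}_{i\in R_j}\mathrm{err}(S_j\cup\{i\}),\qquad S_{j+1}:=S_j\cup\{i_{j+1}\}.\tag{2}$$
Ties may be broken arbitrarily. Put $\alpha_j:=j/n$. The separation error at size $k$ is
$$T_k:=\mathrm{err}(S_k)+\|\widehat\mu(S_k)-\mu_P\|+\|\widehat\mu(R_k)-\mu_Q\|.$$

## 3 Greedy Depletion and Mixture Separation

### 3.1 Pathwise Control of Depletion

Define
$$w_i:=\Phi(z_i)-u,\qquad f_j:=\frac1n\sum_{i\in S_j}w_i,\qquad e_j:=\|f_j\|.$$
Thus $e_j=\alpha_j\mathrm{err}(S_j)$ for $j\ge1$. Rule (2) gives
$$e_{j+1}\le\|f_j+w_i/n\|\qquad\text{for every }i\in R_j.\tag{3}$$

Let $I$ index the candidates generated from $P$; this set is used only in the analysis. Put
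$$\beta:=|I|/n,\qquad \eta_j:=\beta-\alpha_j,\qquad X_j:=\{z_i:i\in I\cap R_j\},$$
$$\varepsilon:=\|u-\mu_P\|+\|\widehat\mu(I)-\mu_P\|+n^{-1/2},\qquad D:=\max_{i\in I}\|w_i\|.$$
Second moments give $\varepsilon=O_{\mathbb P}(\gamma)$ and $\beta-\theta=O_{\mathbb P}(\gamma)$. If $X_j\ne\varnothing$, as is the case when $\eta_j>0$, then (3) implies
$$e_{j+1}^2\le e_j^2+\frac{2\tau_j}{n}+\frac{D^2}{n^2},\qquad \tau_j:=\min_{X_j}f_j-\widehat Pf_j.\tag{4}$$
The following lemma bounds the part of the target that the remaining candidates fail to cover.

**Lemma 1.** *Let*
$$\nu_j:=\frac1n\sum_{i\in S_j}\delta_{z_i}-\frac1n\sum_{i\in I}\delta_{z_i}+\eta_jP,\qquad \xi_j:=\alpha_j(u-\mu_P)-\beta(\widehat\mu(I)-\mu_P).$$
*Then $\nu_j$ has total mass zero, total variation at most $3$, and embedding $f_j+\xi_j$. Every $P$-integrable $g\ge0$ that vanishes on $X_j$ satisfies $\eta_jPg\le\nu_jg$. If also $g\in\mathcal H^+$, then*
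$$\eta_jPg\le\langle f_j+\xi_j,g\rangle\le(e_j+\varepsilon)\|g\|.\tag{5}$$

### 3.2 From a Late Prefix to Separation

Inequality (5) degenerates as $\eta_j\to0$. It is enough, however, to control the path until shortly before that point.

**Lemma 2.** *Let $\rho\ge\gamma$ and $r\to0$ be deterministic positive sequences. Suppose a random index $J$ satisfies*
$$\max_{j\le J}e_j=O_{\mathbb P}(\rho),\qquad(\eta_J)_+=O_{\mathbb P}(\rho).\tag{6}$$
*If $1\le\widehat k<n$ and $|\alpha_{\widehat k}-\theta|=O_{\mathbb P}(r)$, then $T_{\widehat k}=O_{\mathbb P}(r+\rho)$.*

Appendix B proves both lemmas.

### 3.3 Rates Without Orthogonality or Pairing

For overlapping components in general dimension, we use a condition on the target alone.

**Assumption 1.** $P$ is a finite mixture of distributions, each of which is

1. a point mass;
2. a nondegenerate Gaussian; or
3. supported on a compact set $K$, with a density bounded above and away from zero on $K$, where $\operatorname{vol}(K\cap B(x,t))\ge ct^d$ for $x\in K$ and $t\le1$.

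Convex bodies and closures of bounded Lipschitz domains satisfy the volume condition.

**Theorem 3.** *Use the greedy rule (2) and let $N_1,N_2\to\infty$. Suppose a possibly data-dependent $1\le\widehat k<N_2$ satisfies $|\alpha_{\widehat k}-\theta|=O_{\mathbb P}(r)$, where $r\to0$ is deterministic. Then*
$$T_{\widehat k}=O_{\mathbb P}(r+\rho)$$
*in each of the following cases.*

*(a) The supports of $P$ and $Q$ are compact and disjoint, and $\rho=\gamma$.*

*(b) $P$ has finite support, and $\rho=\gamma$.*

*(c) $d=1$, $P$ has compact support, and $\rho=\gamma$.*

*(d) Assumption 1 holds, and $\rho=\gamma^\kappa$ for some $\kappa>0$ depending only on $P$. If, in addition, $P$ has compact support and $Q\ge cP$ for some $c>0$, one may take $\rho=\gamma$.*

*(e) $d\le2$, and $\rho=(\log(1/\gamma))^{-\kappa}$ for some $\kappa=\kappa(P,Q,\theta)>0$.*

Appendix C gives the proof. To compare with Anonymous (2026), let
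$$\mathcal L:=\overline{\operatorname{span}}\{\Phi(x)-\mu_P:x\in\operatorname{supp}P\}.$$
The earlier projection condition is $\|\Pi_{\mathcal L}(\Phi(z)-\mu_P)\|\le\zeta$ on $\operatorname{supp}Q$, and it gives consistency only for $\zeta=0$. Under this condition, a common support point $z$ must satisfy $\|\Phi(z)-\mu_P\|\le\zeta$. Unless $P$ is a point mass, the supports are therefore disjoint for all sufficiently small $\zeta\ge0$. For these $\zeta$, case (a) removes both the logarithm and the earlier error floor $\zeta\log(e/\zeta)$. Case (b) removes the pairing condition. Case (d) covers the Gaussian model simulated in that paper.

When $N_1\ge cN_2$ and $\widehat k=\operatorname{round}(\theta n)$, the rate $\gamma$ is optimal among all partitions of that size, unless $\mathsf M$ is a point mass (Appendix D.1). The next result shows that the greedy rule does not always attain it, and that case (a) cannot allow even one common point.

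**Theorem 4.** *Let $d\ge6$ and $\theta\in(0,1)$. There are compactly supported $P,Q$ with $\operatorname{supp}P\cap\operatorname{supp}Q=\{0\}$, and a sequence of sample sizes $N_1\to\infty$, $N_2=N_1^2$, with the following property. For $k=\operatorname{round}(\theta N_2)$, with probability tending to one,*
$$\|\widehat\mu(S_k)-\mu_P\|\ge N_1^{-\frac{d+1}{3(d-1)}-o(1)}.$$

The exponent is $7/15$ at $d=6$ and decreases to $1/3$, whereas $\gamma\asymp N_1^{-1/2}$. Appendix D.2 gives the construction.

## 4 Related Work

**Greedy MMD selection.** Teymur et al. (2021) and Pronzato (2023) allow repeated selections, so their pools are never depleted. Kim et al. (2016) and Shao et al. (2024) select distinct points but take the pool itself as the target. The closest work is Anonymous (2026), from which we take the problem, the algorithm and the partition identity (7). Our proof of case (a) also borrows its decomposition along $\mathcal L$ and its averaging over the remaining $P$-generated candidates. We replace orthogonality by a compactness argument and a different potential function.

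**Sampling inequalities.** Local polynomial approximation bounds Sobolev functions with scattered zeros (Narcowich et al., 2005), and sufficiently dense point sets carry positive quadrature rules (Mhaskar et al., 2001). Krieg & Sonnleitner (2020) combine coverings adapted to local gaps with bump functions placed in those gaps. Proposition 5 uses the same strategy for a one-sided constraint, with an additional step for Gaussian tails.

**Truncation in Sobolev spaces.** Testing with a positive part, as in case (c), is the classical proof of the weak maximum principle. The map $g\mapsto g_+$ is bounded on $H^s$ for $0\le s<3/2$ but not at $s=3/2$ (Bourdaud & Meyer, 1991; Oswald, 1992), which is the exponent of the planar energy space. Lemma 6 adapts the endpoint approach through the variation of the derivative (Savaré, 1996; Bourdaud et al., 2006), combined with the Rademacher–Menshov dyadic splitting.

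## A Standard Properties of the Energy Space

Put $s:=(d+1)/2$. For odd $d$, let $[g]_U^2:=\int_U|\nabla^sg|^2$. For even $d$, let
$$[g]_U^2:=\iint_{U\times U}\frac{|\nabla^{d/2}g(x)-\nabla^{d/2}g(x')|^2}{|x-x'|^{d+1}}\,dx\,dx'.$$
The formula $|x|=c\int(1-\cos\xi\cdot x)|\xi|^{-d-1}d\xi$ identifies $\mathcal H$ with the real functions
$$g(x)=\int(e^{i\xi\cdot x}-1)v(\xi)\,d\xi,\qquad\|g\|^2=c'\int|\xi|^{d+1}|v(\xi)|^2d\xi<\infty.$$
Hence $H^s(\mathbb R^d)\subset\mathcal H^+$, and Plancherel's theorem gives $\|g\|\asymp[g]_{\mathbb R^d}$ on $\mathcal H^+$. For $d=1$, the kernel is the Brownian covariance, so $\mathcal H^+=\{g:g'\in L^2\}$ and $\|g\|^2=\int(g')^2$.

Balls are open, and $tB$ denotes the concentric dilation of $B$. Fix $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. Let $\chi_B$ be its rescaling to the ball $B$. We use three facts, with constants depending only on $d$.

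**(F1)** If $g\in\mathcal H^+$ and $B$ has radius $t$, some polynomial $\pi$ of degree at most $d/2$ satisfies $\sup_B|g-\pi|\le C\sqrt t\,[g]_B$. This is the Bramble–Hilbert lemma (Dupont & Scott, 1980), followed by Sobolev embedding and scaling.

**(F2)** For disjoint balls $B_a$ of radii $t_a$, one has $\|\sum_ac_a\chi_{B_a}\|^2\le C\sum_ac_a^2/t_a$. This follows by scaling, since at most two bumps contribute to the integrand of the seminorm at any point.

**(F3)** For $g\in\mathcal H$ and $\Lambda>0$, one has $\chi_{B(0,\Lambda)}g\in H^s$ and $\|\chi_{B(0,\Lambda)}g\|\le C\|g\|$. To see this, scale to $\Lambda=1$ and split $v$ at $|\xi|=1$. Each derivative of the low-frequency part, including order zero, is $O(\|g\|)$ on the unit ball. The other part is an $H^s$ function plus a constant, both of size $O(\|g\|)$.

## B Missing Proofs for Sections 3.1 and 3.2

*Proof of Lemma 1.* The first three assertions follow from the definitions. Moreover,
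$$n(\nu_jg-\eta_jPg)=\sum_{i\in S_j\setminus I}g(z_i)-\sum_{i\in I\cap R_j}g(z_i)\ge0.$$
Now (5) follows from (1) and $\|\xi_j\|\le\varepsilon$. □

In the rest of this appendix and in Appendix C, we work on the event
$$\theta/2\le\beta\le(1+\theta)/2,\qquad\varepsilon\le1,\qquad n^{-1}\sum_i|z_i|\le1+\mathbb E|z_1|,$$
whose probability tends to one. By Markov's inequality, there is a constant $\Lambda_0\ge2$ such that, whenever $\alpha_j\le(1+\theta)/2$, some $i\in R_j$ has $|z_i|\le\Lambda_0$.

*Proof of Lemma 2.* Using this candidate in (3) gives $e_{j+1}\le e_j+C/n$. Thus, with probability tending to one,
$$e_{\widehat k}\le\max_{j\le J}e_j+C(\alpha_{\widehat k}-\beta+\eta_J)_+=O_{\mathbb P}(r+\rho).$$
Since $\alpha_{\widehat k}\to\theta>0$ in probability, the first two terms of $T_{\widehat k}$ have this order. The third is handled by the partition identity of Anonymous (2026, Equation (12)), which can be checked by expansion:
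$$(1-\alpha_k)(\widehat\mu(R_k)-\mu_Q)=(\widehat\mu([n])-\mu_{\mathsf M})+\alpha_k(\mu_P-\widehat\mu(S_k))+(\theta-\alpha_k)(\mu_P-\mu_Q).\tag{7}$$
Its first term on the right is $O_{\mathbb P}(n^{-1/2})$. □

## C Missing Proofs for Section 3.3

In each case of Theorem 3, we find an index $J$ satisfying (6) and apply Lemma 2.

### C.1 Disjoint Supports

Let $K:=\operatorname{supp}P$. Write $f_j=a_j+b_j$ with $a_j\in\mathcal L$ and $b_j\perp\mathcal L$, and put $q_j:=|S_j\setminus I|/n$. Note that $w_i\in\mathcal L$ for $i\in I$. Choose $\psi\in C_c^\infty$ equal to $0$ on $K$ and to $1$ on $\operatorname{supp}Q$. Then $\psi\perp\mathcal L$, so
$$q_j=\langle f_j,\psi\rangle\le C_0\|b_j\|,\qquad C_0:=\|\psi\|.\tag{8}$$
Let $D_0$ be a deterministic bound on all $\|w_i\|$. Set $C_1:=1+4D_0C_0$ and $\delta:=1/(4C_0C_1)$.

**Step 1: compactness.** We claim that there is $h\in(0,\delta]$ such that every unit vector $v\in\mathcal L$ with $v-Pv\ge-h$ on $K$ satisfies $|v-Pv|\le\delta$ on $\operatorname{supp}Q$.

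Otherwise, take counterexamples with $h\to0$ and a subsequence converging weakly to some $v\in\mathcal L$. By (1), the convergence is uniform on compact sets. Then $v-Pv$ is nonnegative on $K$ and has $P$-mean zero, so it vanishes on $K$. Hence $v\perp\mathcal L$ and $v=0$. This contradicts $\sup_{\operatorname{supp}Q}|v-Pv|\ge\delta$.

We may assume $\varepsilon\le h/2$. By compactness, $\inf_{x\in K}P(B(x,h^2/8))>0$. If $B(x,h^2/4)$ misses $X_j$ for some $x\in K$, applying (5) to its bump gives $\eta_j\le C_2(e_j+\varepsilon)$ for a constant $C_2$.

**Step 2: a large component in $\mathcal L$ prevents growth.** We claim that
$$\eta_j>C_2(e_j+\varepsilon)\ \text{ and }\ \|a_j\|>\varepsilon+2\delta q_j\quad\Longrightarrow\quad\tau_j\le0.\tag{9}$$
Suppose instead that $\tau_j>0$, and put $v:=a_j/\|a_j\|$. Then $\langle v,w_i\rangle>0$ for every $i\in I\cap R_j$. Every point of $K$ is within $h^2/4$ of $X_j$, so (1) gives $v-Pv\ge-h/2-\varepsilon\ge-h$ on $K$. By Step 1, $|\langle v,w_i\rangle|\le2\delta$ for $i\notin I$. Therefore
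$$0<\frac1n\sum_{i\in I\cap R_j}\langle v,w_i\rangle=\Big\langle v,\ \beta(\widehat\mu(I)-u)-f_j+\frac1n\sum_{i\in S_j\setminus I}w_i\Big\rangle\le\varepsilon-\|a_j\|+2\delta q_j,$$
a contradiction.

**Step 3: a potential function.** Set
$$A:=2(4D_0+C_1)\varepsilon,\qquad t:=\varepsilon+2\delta C_0A,\qquad\Delta:=D_0/n.$$
Let $J$ be the first index with $e_J>A$ or $\eta_J\le C_2(A+\varepsilon)$; then $J\le|I|$. For $j<J$ we have two bounds.

(i) If $\|a_j\|>t$, then (8), (9) and (4) give $e_{j+1}^2-e_j^2\le\Delta^2$.

(ii) If $\|a_j\|\le t+2\Delta$, then
$$\|b_{j+1}\|^2-\|b_j\|^2\le(4\Delta t+9\Delta^2)\,\mathbf 1\{i_{j+1}\notin I\}.$$
Indeed, $b_{j+1}=b_j$ when $i_{j+1}\in I$. Otherwise, (3) with $i\in I\cap R_j$ gives $\|a_{j+1}\|^2+\|b_{j+1}\|^2\le(\|a_j\|+\Delta)^2+\|b_j\|^2$, while $\|a_{j+1}\|^2\ge\|a_j\|^2-2\Delta\|a_j\|$.

Define
$$\Psi_j:=\max\{\|b_j\|^2,\ e_j^2-(t+\Delta)^2\}.$$
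If $\|a_j\|\le t$, the maximum in $\Psi_{j+1}$ is attained by its first entry, and (ii) applies. If $\|a_j\|>t+2\Delta$, it is attained by its second entry, and (i) applies. In the remaining range both bounds apply. In every case,
$$\Psi_{j+1}-\Psi_j\le9\Delta^2+4\Delta t\,\mathbf 1\{i_{j+1}\notin I\}.$$
Summing from $\Psi_0=0$ and using (8),
$$\Psi_J\le9D_0^2\varepsilon^2+4D_0tq_J\le9D_0^2\varepsilon^2+4D_0C_0t\sqrt{\Psi_J}.$$
Hence $\sqrt{\Psi_J}\le3D_0\varepsilon+4D_0C_0t$, and
$$e_J\le\sqrt{\Psi_J}+t+\Delta\le4D_0\varepsilon+C_1t=A.$$
Thus $e_j\le A$ for all $j\le J$, and $\eta_J\le C_2(A+\varepsilon)$. This proves case (a). □

### C.2 Finite Support

Let $J$ be the first index at which some atom $x$ of $P$ is missing from $X_J$. For $j<J$, the set $X_j$ contains the support of $\widehat P$, so $\tau_j\le0$. By (4), $e_j\le D/\sqrt n\le C\varepsilon$ for $j\le J$. Applying (5) to a bump at $x$ that vanishes at the other atoms gives $\eta_J\le C\varepsilon$. This proves case (b). □

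### C.3 The Real Line

Let $(\lambda_l,v_l)$ be the eigenpairs with $\lambda_l>0$, in decreasing order, of the covariance operator of $\Phi(Y)$ for $Y\sim P$. The features of $m$ suitably spaced points span a subspace within squared distance $C/m$ of every $\Phi(x)$ with $x\in\operatorname{supp}P$. Hence $\sum_{l>m}\lambda_l\le C/m$, and $\lambda_l\le Cl^{-2}$.

Almost surely, $\Phi(Y)-\mu_P$ lies in the closed span of the $v_l$. On this span define $\|v\|_*^2:=\sum_l\lambda_l^{-1/3}\langle v,v_l\rangle^2$. Since $\mathbb E\|\Phi(Y)-\mu_P\|_*^2=\sum_l\lambda_l^{2/3}<\infty$,
$$\varepsilon_*:=\|u-\mu_P\|_*+\|\widehat\mu(I)-\mu_P\|_*+n^{-1/2}=O_{\mathbb P}(\gamma).$$
For $g\ge0$ in $\mathcal H^+$, inequality (1) gives $\operatorname{Var}_P(g)\le C\|g\|Pg$. By the Cauchy–Schwarz and Hölder inequalities,
$$|\langle v,g\rangle|\le\|v\|_*\operatorname{Var}_P(g)^{1/6}\|g\|^{2/3}\le C\|v\|_*(Pg)^{1/6}\|g\|^{5/6}.$$
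Thus $|\langle\xi_j,g\rangle|$ and $|\widehat Pg-Pg|$ are both at most $B:=C\varepsilon_*(Pg)^{1/6}\|g\|^{5/6}$.

For $\eta_j>0$, take $g:=(\min_{X_j}f_j-f_j)_+$. Then $\langle f_j,g\rangle=\int f_j'g'=-\|g\|^2$, so (5) gives
$$\eta_jPg+\|g\|^2\le B.$$
Substitution in the definition of $B$ yields $B\le C\varepsilon_*\eta_j^{-1/6}B^{7/12}$. Consequently,
$$\tau_j\le\widehat Pg\le2B/\eta_j\le C\varepsilon_*^{12/5}\eta_j^{-7/5}.$$
Let $J$ be the first index with $\eta_J\le\varepsilon_*$. Since $\varepsilon_*\ge1/n$, we have $n^{-1}\sum_{j<J}\eta_j^{-7/5}\le C\varepsilon_*^{-2/5}$. Summing (4) gives $e_j^2\le C\varepsilon_*^2$ for $j\le J$. This proves case (c). □

### C.4 Regular Targets

For a nonempty finite set $X\subset\mathbb R^d$, define
$$\Gamma_P(X):=\sup\{Pg:\ g\in C_c^\infty,\ g\ge0,\ g|_X=0,\ \|g\|\le1\}.$$

**Proposition 5.** *Under Assumption 1, there is $C=C(P)$ such that $P\phi\le C\|\phi\|\,\Gamma_P(X)$ for every such $X$ and every $\phi\in\mathcal H^+$ with $\phi\le0$ on $X$.*

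*Proof.* If $P=\sum_lp_lP_l$, then $p_l\Gamma_{P_l}\le\Gamma_P$, so it suffices to treat one component. Write $\Gamma:=\Gamma_P(X)$. For $P=\delta_x$, inequality (1) and (F2) give $\phi(x)\le\|\phi\|\operatorname{dist}(x,X)^{1/2}\le C\|\phi\|\Gamma$.

In the other two cases, put $K:=\operatorname{supp}P$ and $\ell(x):=1/(10+|x|)$. For each $A$, the density varies by a factor at most $C_A$ on $K\cap B(x,A\ell(x))$. In particular,
$$P(B(x,At))\le C_AP(B(x,t/2))\qquad(x\in K,\ t\le\ell(x)).\tag{10}$$
We also use the following property of polynomials $\pi$ of degree at most $d/2$. If $B$ has radius $t$ and $V\subset B$ fills at least a fixed fraction of its volume, then
$$\sup_B|\pi|+t\sup_B|\nabla\pi|\le\frac{C}{\operatorname{vol}V}\int_V|\pi|.\tag{11}$$
This follows by scaling and compactness, because a nonzero polynomial vanishes only on a null set.

**Step 1: an adapted partition.** For $\delta\in(0,1/2)$, to be fixed in Step 3, define
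$$\varrho(y):=\min\{\operatorname{dist}(y,X),\delta\ell(y)\},\qquad h(x):=\max_{y\in K}\Big\{\frac{\varrho(y)}\delta-\frac{|x-y|}{10}\Big\}.$$
The function $h$ is $\frac1{10}$-Lipschitz, and $\varrho/\delta\le h\le\ell$ on $K$. It is positive on $K$, because $X$ is finite and $K$ has no isolated points.

Choose a maximal disjoint family of balls $B_a=B(x_a,h_a)$ with $x_a\in K$ and $h_a:=h(x_a)$. By maximality and the Lipschitz bound, the balls $3B_a$ cover $K$. Hence $K$ has a countable Borel partition into cells $V_a$ with $K\cap B_a\subset V_a\subset3B_a$. If $x\in4B_a$, then $0.6h_a\le h(x)\le1.4h_a$. A volume count therefore shows that the balls $4B_a$ have bounded overlap.

**Step 2: the cells are controlled by $\Gamma$.** We claim that
$$\sum_ah_aP(V_a)^2\le C_\delta\Gamma^2.\tag{12}$$
It suffices to consider finitely many cells. Let $x_a^\circ\in K$ attain the maximum defining $h(x_a)$, so that $\varrho(x_a^\circ)=\delta(h_a+|x_a-x_a^\circ|/10)$. From the balls $B(x_a^\circ,\varrho(x_a^\circ))$, Vitali's selection gives disjoint balls $U_l$, of radii $\varrho_l$, such that each original ball meets some $U_l$ of at least its own radius. Assign $a$ to such an $l$. Then $h_a\le\varrho_l/\delta$ and $V_a\subset(12/\delta)U_l$.

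By (10), the sum in (12) is at most $C_\delta W$, where $W:=\sum_l\varrho_lP(\frac12U_l)^2$. The function $g:=\sum_l\varrho_lP(\frac12U_l)\chi_{U_l}$ vanishes on $X$ and satisfies $Pg\ge W$. By (F2), $\|g\|^2\le CW$. Thus $W\le C\Gamma^2$, which proves (12).

**Step 3: good cells.** Call $V_a$ *good* if all its points are within $2\delta h_a$ of $X$, and *bad* otherwise. For a good cell, (F1) gives a polynomial $\pi$ with $|\phi-\pi|\le\omega_a:=C\sqrt{h_a}\,[\phi]_{4B_a}$ on $4B_a$. For $y\in V_a$ and a nearest point $y'\in X$, inequality (11) gives
$$\phi(y)\le\phi(y)-\phi(y')\le2\omega_a+2\delta h_a\sup_{4B_a}|\nabla\pi|\le C\omega_a+\frac{C\delta}{P(V_a)}\int_{V_a}|\phi|\,dP.$$
Here $C$ does not depend on $\delta$. Fix $\delta$ so that $C\delta\le1/4$. Then
$$\sum_{a\text{ good}}\int_{V_a}\phi_+\,dP\le\frac14P|\phi|+C\sum_{a\text{ good}}\omega_aP(V_a).\tag{13}$$

**Step 4: bad cells.** A bad cell contains a point $y$ with $\operatorname{dist}(y,X)>2\delta h_a\ge\delta h(y)\ge\varrho(y)$. Hence $\varrho(y)=\delta\ell(y)$ and $h(y)=\ell(y)$, which implies $h_a\ge\ell(x_a)/2$.

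Let $R$ be a large constant, chosen below. Suppose first that some bad cell has $|x_a|\le R$. The bump on $B(y,\delta\ell(y))$ gives $\Gamma\ge c$. If $t:=\operatorname{dist}(0,X)$ is large, the bump on $B(0,t)$ also gives $\Gamma\ge c\sqrt t$. By (1), $P\phi\le C\|\phi\|(1+\sqrt t)\le C\|\phi\|\Gamma$, as required.

We may therefore assume that every bad cell has $|x_a|>R$. If $K$ is compact, take $R$ so large that there are none. If $P$ is Gaussian, fix $A\ge2$ and set
$$B_a':=B\Big(x_a-A\ell(x_a)\frac{x_a}{|x_a|},\ h_a\Big),\qquad B_a^*:=B(x_a,2A\ell(x_a))\supset V_a\cup B_a'.$$
Far from the origin, the inward radial derivative of the log density is at least $c|x|$. Thus, once $R$ is large in terms of $A$,
$$P(V_a)\le Ce^{-cA}P(B_a'),$$
with $c,C$ independent of $A$. For such $R$, the function $\ell$ varies by a factor at most two on $B_a^*$. A volume count shows that each point lies in at most $CA^d$ of these balls.

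By (F1), some polynomial $\pi$ satisfies $|\phi-\pi|\le\omega_a:=C\sqrt{Ah_a}\,[\phi]_{B_a^*}$ on $B_a^*$. Since $B_a^*\subset6AB_a'$, polynomial growth and (11) bound $\sup_{B_a^*}|\pi|$ by $CA^{d/2}$ times the $P$-average of $|\pi|$ over $B_a'$. Hence
$$\int_{V_a}|\phi|\,dP\le CA^{d/2}e^{-cA}\int_{B_a'}|\phi|\,dP+C_A\omega_aP(V_a).$$
Choose $A$ so that $CA^{3d/2}e^{-cA}\le1/4$, and then choose $R$. Summing shows that (13) also holds with "bad" in place of "good".

Adding the two inequalities and using Cauchy–Schwarz,
$$P\phi=2P\phi_+-P|\phi|\le C\Big(\sum_a\frac{\omega_a^2}{h_a}\Big)^{1/2}\Big(\sum_ah_aP(V_a)^2\Big)^{1/2}.$$
Bounded overlap makes the first sum at most $C\|\phi\|^2$, and (12) bounds the second. □

*Proof of case (d).* Let $\eta_j>0$. Lemma 1 gives $\Gamma_P(X_j)\le(e_j+\varepsilon)/\eta_j$. Applying Proposition 5 to $\phi:=\min_{X_j}f_j-f_j$ gives
$$\tau_j=\widehat P\phi\le P\phi+\varepsilon e_j\le Ce_j(e_j+\varepsilon)/\eta_j.$$
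Put $E_j:=e_j^2+\varepsilon^2+D^2/n$. By (4), $E_{j+1}\le E_j(1+C_3/(n\eta_j))$ for some $C_3=C_3(P)$. Since
$$\sum_{l<j}\frac1{n\eta_l}=\sum_{l<j}\frac1{|I|-l}\le\log\frac1{\eta_j},\tag{14}$$
we obtain
$$E_j\le E_0\,\eta_j^{-C_3}.\tag{15}$$
Gaussian tail bounds give $D^2=O_{\mathbb P}(\sqrt{\log n})$, so $E_0=O_{\mathbb P}(\gamma)$. Set $\kappa:=1/(C_3+2)$, and let $J$ be the last index with $\eta_J\ge\gamma^\kappa$. Then (6) holds with $\rho=\gamma^\kappa$.

If $P$ has compact support, then $E_0=O_{\mathbb P}(\gamma^2)$. Suppose also that $Q\ge cP$, where we may take $c<1$. Write $\mathsf M=\theta'P+(1-\theta')Q'$ with $\theta':=\theta+c(1-\theta)$. This changes the latent labels but not the law of the data. Under the new labels, $\eta_j\ge(\theta'-\theta)/2$ for all $j\le\theta n$, with probability tending to one. By (15), $\max_{j\le\theta n}e_j=O_{\mathbb P}(\gamma)$. Thus (6) holds under the original labels with $J=\lfloor\theta n\rfloor$ and $\rho=\gamma$. □

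### C.5 The Plane

**Lemma 6.** *Let $\phi\in H^{3/2}(\mathbb R^2)$ vanish outside $B(0,\Lambda)$, and let $0<b\le\Lambda/2$. There is $g\in\mathcal H^+$ with*
$$\sup|g-\phi_+|\le C\|\phi\|\sqrt b,\qquad\|g\|\le C\|\phi\|\log(\Lambda/b).$$

*Proof.* By scaling, take $\Lambda=1$. Fix $0<h\le1/2$, and let $\Delta_h$ be the forward difference of step $h$ in a coordinate direction $\mathbf e$. For $x\in\mathbb R^2$, put $c_l:=\phi(x+lh\mathbf e)$ and $v_l:=c_{l+1}-c_l$.

Each maximal run of positive terms $c_{p+1},\dots,c_q$ has $v_p>0>v_q$, so $v_p^2+v_q^2\le(v_q-v_p)^2$. The second difference of the sequence $((c_l)_+)$ at $l$ equals $v_{l+1}-v_l$ or $0$, unless $l$ or $l+1$ is one of these indices $p,q$. In that case its absolute value is at most $|v_{l+1}-v_l|+2\min\{|v_l|,|v_{l+1}|\}$. Therefore
$$\sum_l|\Delta_h^2\phi_+(x+lh\mathbf e)|^2\le C\sum_l(v_{l+1}-v_l)^2+C\sum_{\text{runs}}(v_q-v_p)^2.$$
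The intervals $[p,q)$ are disjoint and have length at most $3/h$. Split each into dyadic intervals, at most two of each length. By Cauchy–Schwarz, the right side is at most
$$C\log(1/h)\sum_{1\le2^k\le3/h}\ \sum_l|\Delta_{2^kh}\Delta_h\phi(x+l2^kh\mathbf e)|^2.$$
Integrate over a strip perpendicular to $\mathbf e$ whose width is the largest of the numbers $2^kh$. This gives
$$\|\Delta_h^2\phi_+\|_{L^2}^2\le C\log(1/h)\sum_{k\ge0}2^{-k}\|\Delta_{2^kh}\Delta_h\phi\|_{L^2}^2\le Ch^3\log(1/h)\|\phi\|^2.$$
The last step uses Plancherel's theorem and $t^2\sum_k2^{-k}\min\{1,4^kt^2\}\le C|t|^3$.

Using both coordinate directions, we conclude that
$$\int_{1/(2h)\le|\xi|\le1/h}|\xi|^3|\widehat{\phi_+}(\xi)|^2d\xi\le C\log(1/h)\|\phi\|^2.$$
The region $|\xi|\le1$ contributes at most $C\|\phi_+\|_{L^2}^2\le C\|\phi\|^2$, by (1). Let $g:=\phi_+*b^{-2}\varphi(\cdot/b)$, where $\varphi$ is a real Schwartz function with integral one and Fourier support in the unit ball. Summing over dyadic $h\ge b/2$ bounds $\|g\|$. The uniform bound follows because $\phi_+$ inherits the Hölder estimate (1) from $\phi$. □

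*Proof of case (e).* The rule and the errors depend only on Euclidean distances, so embedding the line in the plane reduces the claim to $d=2$.

Put $E_j:=e_j^2+\varepsilon$, so that $e_j,\varepsilon\le\sqrt{E_j}$ and $E_j^2\ge1/n$. Suppose $\eta_j>0$ and $\Lambda:=1/E_j\ge\Lambda_0$. Choose $i\in R_j$ to minimize $f_j(z_i)$ subject to $|z_i|\le\Lambda$, and call the minimum $m$. Since $f_j(0)=0$,
$$-e_j\sqrt\Lambda\le m\le e_j\sqrt{\Lambda_0}.$$
Let $\phi:=\chi_{B(0,\Lambda)}(m-f_j)$. By (F2) and (F3), $\|\phi\|\le Ce_j$. The function $\phi_+$ vanishes on $X_j$. Lemma 1 and Lemma 6 with $b=E_j$ give
$$\eta_jP\phi_+\le\nu_j\phi_+\le(e_j+\varepsilon)\|g\|+3\sup|g-\phi_+|\le CE_j\log(1/E_j).$$
On $B(0,\Lambda/2)$ we have $m-f_j=\phi$. Outside this ball, $m-f_j(x)\le Ce_j|x|^{1/2}\le Ce_j\Lambda^{-1/2}|x|$. Since $P$ has a finite first moment,
$$\langle f_j,w_i\rangle=\widehat P(m-f_j)\le P\phi_++Ce_j\Lambda^{-1/2}+\varepsilon e_j\le CE_j\log(1/E_j)/\eta_j.$$
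Also $\|w_i\|^2/n\le C\Lambda/n\le CE_j$. With $L_j:=\log(1/E_j)$, inequality (3) now yields the Osgood-type recursion
$$E_{j+1}\le E_j\Big(1+\frac{C_4L_j}{n\eta_j}\Big),\qquad\text{hence}\qquad L_{j+1}\ge L_j\Big(1-\frac{C_4}{n\eta_j}\Big).$$

With probability tending to one, $\frac12\log(1/\gamma)\le L_0\le\log n$. Put $\kappa:=1/(4C_4)$, and let $J$ be the last index with $\eta_J\ge L_0^{-\kappa}$. For large samples, $n\eta_J\ge2C_4$ and $\sqrt{L_0}\ge\log\Lambda_0$. Using $1-t\ge e^{-2t}$ on $[0,1/2]$ and (14), induction gives
$$L_j\ge L_0\eta_j^{2C_4}\ge\sqrt{L_0}\qquad(j\le J).$$
In particular, the requirement $1/E_j\ge\Lambda_0$ is preserved at each step. Thus $e_j\le\exp(-\sqrt{L_0}/2)$ for $j\le J$, while $\eta_J\le L_0^{-\kappa}+1/n$. This proves (6). □

## D Sharpness Results

### D.1 Optimality of the Parametric Rate

Identity (7) holds for every partition $(S,R)$. If $|S|=\operatorname{round}(\theta n)$, it gives
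$$\|\widehat\mu(S)-\mu_P\|+\|\widehat\mu(R)-\mu_Q\|\ge\|\widehat\mu([n])-\mu_{\mathsf M}\|-C/n.$$
By the central limit theorem, the right side is not $o_{\mathbb P}(n^{-1/2})$ unless $\mathsf M$ is a point mass.

### D.2 Supports That Meet at One Point

We prove Theorem 4. The construction forces the greedy rule to select $Q$-points just below a hyperplane, while $P$ lives on and above it. Early in the path, extra $P$-points can cancel the resulting bias. At the final size, too few of them exist.

Write points as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $\sigma\in(0,1/4)$ be small, depending only on $d$ and $\theta$. Below, the constants $C$ do not depend on $\sigma$.

**Construction.** For $\ell\ge1$, let $G_\ell\subset[4^{-\ell},2\cdot4^{-\ell}]^{d-1}$ be a cubic grid with $m_\ell$ points and spacing $h_\ell:=4^{-\ell}m_\ell^{-1/(d-1)}$. Put $N^{(\ell)}:=\lceil m_\ell^{3/2}\log m_\ell\rceil$. For each $x\in G_\ell$, level $\ell$ contains

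- a *light* $P$-atom at $(x,0)$, of mass $1/N^{(\ell)}$;
- $P$-atoms at $(x,h_\ell),\dots,(x,dh_\ell)$, each of mass $\sqrt{m_\ell}/N^{(\ell)}$;
- a $Q$-atom at $(x,-\sigma h_\ell)$, of mass $\sqrt{m_\ell}/N^{(\ell)}$.

Level $0$ carries the remaining mass of $P$ at $(0,1)$ and that of $Q$ at $(0,-1)$. Level $\ell\ge1$ has total mass $O(1/\log m_\ell)$. We can therefore let $m_\ell$ grow so quickly that the following hold.

1. Both level-0 masses exceed $1/2$, all atoms lie in $[-1,1]^d$, and $4^\ell=m_\ell^{o(1)}$.
2. The levels after $\ell$ have total mass $o((N^{(\ell)})^{-2})$.
3. Each atom of a level before $\ell$ has mass at least $\sqrt{m_\ell}/N^{(\ell)}$, and is at distance at least $h_\ell$ from all other atoms of levels at most $\ell$.

The supports are compact and meet only at the origin.

Take $N_1=N^{(\ell)}$ and $n=N_1^2$, and drop the subscript $\ell$. Call an atom of level at most $\ell$ *ample* unless it is a light atom of level $\ell$. Let $n_x$ count the reference points at $(x,0)$, for $x\in G$. The following events hold with probability tending to one as $\ell\to\infty$.

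- No observation belongs to a level after $\ell$.
- Every atom of level at most $\ell$ has candidate frequency $1+o(1)$ times its $\mathsf M$-mass. Every ample $P$-atom has reference frequency $1+o(1)$ times its $P$-mass. Both statements hold uniformly over the atoms.
- $\max_xn_x\le\log m$, $\sum_xn_x^2\le3m$, and $G':=\{x\in G:n_x\ge3\}$ has at least $m/20$ elements.

The first event follows from property 2. The second follows from Chernoff bounds, since there are $O(m)$ counts, each with mean at least $c\sqrt m$. For the third, $\mathbb P(n_x\ge l)\le1/l!$ controls the maximum. Pairs of counts converge, with all moments, to independent copies of $Z\sim\mathrm{Poisson}(1)$. Chebyshev's inequality then gives the other two bounds, because $\mathbb EZ^2=2$ and $\mathbb P(Z\ge3)>0.08$. We work on these events.

**Step 1: replacing the light atoms.** Let $c_0,c_1,\dots,c_d$ be the Lagrange weights that evaluate a polynomial of degree at most $d$ at $0$ from its values at $-\sigma,1,\dots,d$. They sum to one, with $0<c_0<1$ and $|c_l|\le C\sigma$ for $l\ge1$. Put
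$$\lambda:=c_0(\delta_{-\sigma}-\delta_0)+\sum_{l=1}^dc_l(\delta_l-\delta_0).$$
Taylor's theorem gives $|\lambda F|\le C\sigma\sup_{[-1,d]}|F^{(d+1)}|$. Let $\lambda_x$ be the image of $\lambda$ under $t\mapsto(x,ht)$, and set $v_x:=\mu_{\lambda_x}$. The triangle inequality gives $\|v_x\|^2\le C\sigma h$. For $x\ne x'$, applying the Taylor bound in one variable gives
$$|\langle v_x,v_{x'}\rangle|=\frac12\Big|\iint\sqrt{|x-x'|^2+h^2(t-t')^2}\,d\lambda(t)\,d\lambda(t')\Big|\le C\sigma h\Big(\frac h{|x-x'|}\Big)^d.$$
The last factor is summable over a $(d-1)$-dimensional grid. Hence the Gram matrix has absolute row sums at most $C\sigma h$, and
$$\Big\|\frac1{N_1}\sum_xn_xv_x\Big\|\le\omega:=\frac{C\sqrt{\sigma hm}}{N_1}.$$

Consider $\widetilde P:=\widehat P+N_1^{-1}\sum_xn_x\lambda_x$. The light atoms of level $\ell$ cancel, the $Q$-atoms receive nonnegative mass, and each other mass changes by at most $C(\log m)/N_1=o(\sqrt m/N_1)$. Thus $\widetilde P$ is a probability measure on the ample atoms, and $\|\mu_{\widetilde P}-u\|\le\omega$.

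**Step 2: the early error is small.** Let $k_0:=\lfloor\theta n/2\rfloor$ and $j\le k_0$. Suppose that every ample atom has a remaining copy at each step $l<j$. Averaging the square of (3) with respect to $\widetilde P$ gives $e_{l+1}^2\le e_l^2+2e_l\omega/n+C/n^2$. Summing and taking the maximum over $l\le j$ yields
$$e_j\le2\omega+Cn^{-1/2}\le3\omega,$$
where we used $hm\to\infty$.

Let $g$ be the bump of radius $h/2$ centered at an ample atom. By (F2), $\langle f_j,g\rangle\le C\sqrt{\sigma m}/N_1$. The ball contains no other sampled atom, except possibly one light atom when its center is a $Q$-atom. If all copies of the center belonged to $S_j$, we would therefore have
$$\langle f_j,g\rangle\ge\big(\min\{\theta/2,1-\theta\}-o(1)\big)\sqrt m/N_1.$$
This is impossible for small $\sigma$. By induction, no ample atom is exhausted by step $k_0$, and $e_{k_0}\le3\omega$.

**Step 3: many $Q$-points have been selected.** Let $nq$ be the number of level-$\ell$ $Q$-points in $S_{k_0}$. Put $g:=\sum_{x\in G'}\chi_{B((x,0),h/2)}$. By (F2),
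$$|\langle f_{k_0},g\rangle|\le3\omega\cdot C\sqrt{m/h}\le C\sqrt\sigma\,m/N_1.$$
For $x\in G'$, the light atom has candidate frequency $(\theta+o(1))/N_1$ and reference frequency at least $3/N_1$. Therefore
$$\langle f_{k_0},g\rangle\le q-(\theta/2-o(1))|G'|/N_1.$$
For small $\sigma$, these bounds imply $q\ge\theta m/(100N_1)$.

**Step 4: the final error is large.** Choose $\psi\in C_c^\infty$ with $\psi(x,t)=-t$ on $[-1,1]^d$. Then $\psi\le0$ on $\operatorname{supp}P$ and $\psi\ge0$ on $\operatorname{supp}Q$. Since $S_k\supset S_{k_0}$,
$$\frac1n\sum_{i\in S_k}\psi(z_i)\ge\sigma hq+\frac1n\sum_{i\in I}\psi(z_i)=\sigma hq+\alpha_kP\psi+O_{\mathbb P}(n^{-1/2}).$$
Here $n^{-1/2}=1/N_1=o(hm/N_1)$. By (1), with probability tending to one,
$$\|\widehat\mu(S_k)-\mu_P\|\ge\frac{c\,\sigma hm}{N_1}=m^{-\frac12-\frac1{d-1}-o(1)}=N_1^{-\frac{d+1}{3(d-1)}-o(1)}.\qquad\square$$

## E Limitations

**Theoretical limits.** We do not know whether the greedy rule is consistent for every pair $P,Q$ when $d\ge3$. Theorem 4 excludes only the parametric rate, and it uses $d\ge6$ and unequal sample sizes. The exponents in cases (d) and (e) are not optimized and may be small. The theorem of Anonymous (2026) also bounds an auxiliary quantity, the average distance from $u$ to the remaining convex hulls. Our proofs bypass that quantity, and we claim no improvement for it.

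**Stopping rules.** As in the earlier theorem, the stopping accuracy $r$ is an input. When $\theta$ is known, one may take $r=1/N_2$. Otherwise a separate estimator of $\theta$ is needed, together with conditions that make $\theta$ identifiable.
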